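# Sharp Causal Bounds from Arbitrary Surrogate Experiments: A Complete Criterion for Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal effect cannot be identified from a collection of experiments, the data still confine it to an interval. The standard linear program for this interval has exponentially many variables in the number of levels. We determine exactly which causal diagrams and collections of experiments allow this cost to be avoided when nothing is assumed about hidden confounding. The answer is governed by one graphical structure, the *trellis*, which can be detected in polynomial time. If there is no trellis, the sharp bounds on every causal effect, and on every counterfactual probability involving a fixed number of worlds, are the values of an explicit linear program of polynomial size. If there is a trellis, bounding a two-world probability is NP-hard, even approximately and even for strictly positive data known to fit the diagram. As a corollary, reasoning about boundedly many parallel worlds at a time is complete for bounds exactly when there is no trellis. We also derive closed-form sharp bounds on the joint effect of treatments tested in separate trials, with and without observational data.

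## 1 INTRODUCTION

Evidence about a system usually comes from several studies, none of which performed the intervention of interest. Lee, Correa and Bareinboim [2019] asked when an effect $P_{\mathbf x}(\mathbf y)$ is determined by a causal diagram and an arbitrary collection of experiments. They characterized this property, g-identifiability, by a forbidden structure called a thicket; see Kivva et al. [2022] for the role of positivity. When confounding cannot be ruled out, thickets are common. One can then restrict the mechanisms [Saengkyongam and Silva, 2020, Kekić et al., 2025], or report every value that the data leave possible.

The second course goes back to Manski [1990] and Balke and Pearl [1997], and is taken for combined observational and experimental data by Tian and Pearl [2000]. General methods optimize over distributions of response functions [Zhang et al., 2022, Sachs et al., 2023, Duarte et al., 2024], and the resulting bounds are now used to select experiments [Maringgele and Etesami, 2026]. The obstacle is size. A binary outcome with three ten-level parents has $2^{1000}$ response functions.

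Several partial remedies are known. Tian et al. [2006] characterize complete families of interventional distributions, for an unknown diagram, by inclusion–exclusion inequalities. Kang and Tian [2006] give necessary inequalities for a known diagram. Shridharan and Iyengar [2023] prune the linear program and solve a special class in closed form, and Zeitler and Silva [2022] relax it. On the negative side, hardness is known for correlation polytopes [Pitowsky, 1991] and for bounds in diagrams of growing size [Zaffalon et al., 2024]. To our knowledge, no criterion tells which diagrams and experiments admit efficient sharp bounds. Two examples show that the boundary is delicate.

**Example 1. (Separate drug trials)** Following the motivating problem of Lee et al. [2019], let $X_1,X_2$ be the doses of two drugs, each tested in its own trial. Take the diagram $X_1\to W\to Y\leftarrow X_2$ with arbitrary confounding. The sharp lower bound on $P_{x_1,x_2}(y)$ is NP-hard to compute as the number of levels grows. If the edge $X_1\to Y$ is added, it is computable in polynomial time. With observational data as well, it then equals
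$$P_{x_1}(x_2,y)+P_{x_2}(x_1,y)-P(x_1,x_2,y),$$
and the interval has width $P(X_1\ne x_1,X_2\ne x_2)$. □

**Example 2. (Hardness created by fusion)** Take $W_0\leftarrow A\to W_1\leftarrow B\to W_2$. One study controls $\{A,B,W_2\}$ and another controls $\{A,B,W_0\}$. Sharp bounds from either study alone take polynomial time. Sharp bounds from the two together are NP-hard. □

Our contributions are the following.

1. We define trellises and prove that every trellis makes sharp bounding NP-hard (Sec. 3).
2. We give an algorithm that computes sharp bounds in polynomial time whenever there is no trellis. As a corollary, we characterize when parallel-world reasoning is complete, without any complexity assumption (Sec. 4).
3. We give closed forms for joint effects from separate trials (Sec. 5).

The shape of a trellis is borrowed from the *inversions* that govern query evaluation in probabilistic databases [Dalvi and Suciu, 2007a, Jha and Suciu, 2013]. Its instrumental variant resembles their hard queries with keys [Dalvi and Suciu, 2007b]. Those results concern counting and compilation, and our proofs do not use them. We turn a recursion into a linear program in the manner of Martin et al. [1990].

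## 2 PRELIMINARIES

Let $\mathcal G$ be a directed acyclic graph on a set $\mathbf V$ of $n$ variables with finite domains. Write $pa(V)$ for the parents of $V$, $\mathfrak X_{\mathbf S}$ for the joint domain of $\mathbf S$, and $N=|\mathfrak X_{\mathbf V}|\ge2$.

A *cell* is a pair $(V,\mathbf p)$ with $\mathbf p\in\mathfrak X_{pa(V)}$. A *unit* $f$ assigns a value $f(V,\mathbf p)\in\mathfrak X_V$ to every cell. A *model* is a probability distribution $\mu$ on units. Thus models are the structural causal models on $\mathcal G$ with unrestricted dependence among the exogenous variables. Bounds valid for this class remain valid under any further assumption about confounding.

An *arm* $\alpha=(\mathbf Z,\mathbf z)$ is an intervention $do(\mathbf Z=\mathbf z)$. The variables outside $\mathbf Z$ are *free*. The *outcome* $f[\alpha]$ is the unique $\mathbf v$ such that
$$\mathbf v_{\mathbf Z}=\mathbf z,\qquad v_V=f(V,\mathbf v_{pa(V)})\quad\text{for all }V\notin\mathbf Z .$$
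We say that $\alpha$ *reads* the cells on the right-hand side. A tuple of outcomes for several arms is *attainable* if one unit produces all of them. This holds exactly when each outcome agrees with its intervention and no cell receives two values.

A *design* $\mathbb Z$ is a nonempty collection of subsets of $\mathbf V$, called experiments. It need not contain $\emptyset$, the observational study. Its arms are all $(\mathbf Z,\mathbf z)$ with $\mathbf Z\in\mathbb Z$. We write $M$ for their number and $k=\max_{\mathbf Z\in\mathbb Z}|\mathbf Z|$. The *data* consist of a distribution $P_\alpha$ of outcomes for each arm of the design. A model *fits* the data if $f[\alpha]\sim P_\alpha$ for all these arms. The data are *compatible* if some model fits them.

**Definition 1 (Sharp bounds).** A *$q$-world query* consists of arbitrary arms $\gamma_1,\dots,\gamma_q$ and an event $E\subseteq\mathfrak X_{\mathbf V}^q$. Its value in $\mu$ is
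$$\mu\{f:(f[\gamma_1],\dots,f[\gamma_q])\in E\}.$$
Its *sharp bounds* are its least and greatest values over the models that fit the data.

By convexity, every value between the bounds occurs. Causal effects and observational probabilities are one-world queries. Probabilities of benefit and harm are two-world queries.

## 3 TRACTABILITY OF SHARP BOUNDS

Like g-identifiability, the property we study belongs to the diagram and the design.

**Definition 2 (Tractability).** The pair $(\mathcal G,\mathbb Z)$ is *tractable* if, for every $q$, there is a polynomial-time algorithm that returns the sharp bounds when given finite domains, tables of compatible rational data, and a $q$-world query.

The table of one experiment, over all its levels, has $N$ entries. Hence $N$ and $M$ are at most the size of the input.

### TRELLISES

**Definition 3 (Trellis).** A *trellis* of length $\ell\ge0$ consists of distinct variables $A,B$, variables $W_0,\dots,W_{\ell+1}$, and experiments $\mathbf Z_0,\dots,\mathbf Z_\ell\in\mathbb Z$ such that:

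1. $W_0$ is a child of $A$ but not of $B$, $W_{\ell+1}$ is a child of $B$ but not of $A$, and $W_1,\dots,W_\ell$ are children of both;
2. $W_t,W_{t+1}\notin\mathbf Z_t$ for every $t$;
3. $A,B\in\mathbf Z_t$ for every $t$, except that $B\notin\mathbf Z_0$ when $W_0=B$.

Think of the values of $A$ as rows and those of $B$ as columns. The variable $W_0$ responds to the row and $W_{\ell+1}$ to the column. The experiments tie every row to every column through the intermediate variables.

A trellis of length zero is a Bell scenario if $W_0\neq B$. It is an instrumental chain $A\to B\to W_1$ if $W_0=B$, as in Example 1. Example 2 has a trellis of length one. Excluding length zero means that every $\mathbf Z\in\mathbb Z$ satisfies two conditions:

- **(F1)** If $A\in\mathbf Z$ and $A\to B\to W$ with $B,W\notin\mathbf Z$, then $A\to W$.
- **(F2)** The sets $pa(W)\cap\mathbf Z$, for $W\notin\mathbf Z$, are totally ordered by inclusion.

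If the parent sets of $\mathcal G$ are nested, as when only a time order is known, no design has a trellis. A design of single-variable trials has no trellis exactly when every descendant of a tested variable is also its child. In general, finding a trellis for given $(A,B)$ is a reachability problem among experiments and variables, so the whole test takes $O(|\mathbb Z|n^3)$ time.

### 3.1 ENCODING A FORMULA IN A TRELLIS

The variables of a trellis may be joined by further edges, and the design may contain further experiments. The encoding must work in the presence of both. We first choose a convenient trellis.

**Lemma 1.** *If a trellis exists, then one exists in which the $W_t$ are distinct, $\mathbf Z_t$ contains every $W_s$ with $s\notin\{t,t+1\}$, and $W_{\ell+1}$ is not a parent of $W_0$.*

*Proof.* Take a shortest trellis and suppose $W_s\notin\mathbf Z_t$.

If $s>t+1$, the variables $W_0,\dots,W_t,W_s,\dots,W_{\ell+1}$ and the experiments $\mathbf Z_0,\dots,\mathbf Z_t,\mathbf Z_s,\dots,\mathbf Z_\ell$ form a shorter trellis. If $s<t$, so do $W_0,\dots,W_s,W_{t+1},\dots,W_{\ell+1}$ and $\mathbf Z_0,\dots,\mathbf Z_{s-1},\mathbf Z_t,\dots,\mathbf Z_\ell$. (When $s=0$, we have $W_0\ne B$ because $B\in\mathbf Z_t$.) This proves the second property.

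The two end variables differ from all others by condition 1. If $W_s=W_{s'}$ with $1\le s<s'\le\ell$, then $W_{s'}\notin\mathbf Z_{s-1}$, which we have just excluded.

If $W_0=B$, the last property follows from acyclicity. Otherwise the trellis can be reversed, exchanging $A$ and $B$, and one of the two orientations has the property. □

Fix such a trellis. The variable $A$ is none of the $W_t$, and $B$ can only equal $W_0$. Let $\mathbf O=\mathbf V\setminus\{A,B,W_0,\dots,W_{\ell+1}\}$. Give every variable the domain $[d]=\{0,\dots,d-1\}$.

Let $\psi$ be a CNF formula whose clauses $c$ and Boolean variables $j$ are both indexed by $[d]$. For $\beta\in\{0,1\}^{[d]}$ and $\pi:[d]\to[d]$, define a unit $f_{\beta,\pi}$ as follows, where $c$ is the value of $A$ and $j$ is the value of $B$:
$$W_0\leftarrow\pi(c),\qquad W_t\leftarrow\mathbf 1\{\pi(c)=j\}\quad(1\le t\le\ell),\qquad W_{\ell+1}\leftarrow\beta_j. \tag{1}$$
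Every other variable is assigned $0$.

Call $(\beta,\pi)$ a *certificate* if every clause $c$ contains a literal on the variable $\pi(c)$ that is true under $\beta$. An outcome of an arm is *legal* if the unit of some certificate produces it. A unit is *legal* if its outcome in every arm of the design is legal. Different arms may use different certificates.

Let $\kappa_j$ be the cell of $W_{\ell+1}$ specified by $B=W_0=j$, $W_1=\dots=W_\ell=1$ and $\mathbf O=\mathbf 0$. This determines a cell because $A$ is not a parent of $W_{\ell+1}$.

**Lemma 2.** *Let $f$ be legal. For every clause $c$ there is a variable $j$ such that $f(\kappa_j)\in\{0,1\}$ and giving $j$ this value makes $c$ true.*

*Proof.* Let $\kappa$ be the cell of $W_0$ at which $A=c$ and all other parents are $0$. Put $j=f(\kappa)$. Let $\mathbf w$ be the outcome of $f$ under the intervention that sets $A=c$, $\mathbf O=\mathbf 0$ and, if $B\neq W_0$, also $B=j$. If $B=W_0$, its parents lie in $\{A\}\cup\mathbf O$. So $w_B=j$ in either case.

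Consider the arm $\alpha_t=(\mathbf Z_t,\mathbf w_{\mathbf Z_t})$. Its free variables are $W_t$, $W_{t+1}$ and some members of $\mathbf O$. The latter take the value $0$ by legality. Induction in topological order then gives $f[\alpha_t]=\mathbf w$. Hence the values of $W_t$ and $W_{t+1}$ in $\mathbf w$ obey (1) for some certificate.

Suppose $\ell=0$. Then $W_0$ reads $\kappa$, since $W_1$ is not its parent, and takes the value $j$. Thus $W_1$ reads $\kappa_j$. The certificate for $\alpha_0$ has $\pi(c)=j$ and $\beta_j=f(\kappa_j)$, as required.

Suppose $\ell\ge1$. The arms $\alpha_0,\dots,\alpha_{\ell-1}$ give
$$w_{W_1}=\dots=w_{W_\ell}=\mathbf 1\{w_{W_0}=j\}.$$
If this common value were $0$, then $W_0$ would read $\kappa$, because neither $B$ nor $W_{\ell+1}$ is its parent. It would take the value $j$, a contradiction. So the common value is $1$, $w_{W_0}=j$, and $W_{\ell+1}$ reads $\kappa_j$. The certificate for $\alpha_\ell$ has $\pi(c)=j$ and $\beta_j=f(\kappa_j)$. □

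Write $\beta^{st}$ for $\beta$ with its first two bits replaced by $(s,t)$.

**Lemma 3.** *For any arm $\alpha$, the outcome $f_{\beta,\pi}[\alpha]$ depends on $(\beta,\pi)$ only through $\pi(c)$ and $\beta_j$. Here $c$ is determined by $\alpha$, and $j$ is either determined by $\alpha$ or equal to $\pi(c)$. Consequently, moving equal masses from $f_{\beta^{01},\pi}$ and $f_{\beta^{10},\pi}$ to $f_{\beta^{00},\pi}$ and $f_{\beta^{11},\pi}$ changes the distribution of no arm.*

*Proof.* The value $c$ of $A$ is set by $\alpha$ or equals $0$. The value $j$ of $B$ is set by $\alpha$, equals $0$, or equals $\pi(c)$. The first claim now follows from (1). For each $j$, the multisets $\{\beta_j^{01},\beta_j^{10}\}$ and $\{\beta_j^{00},\beta_j^{11}\}$ coincide, which gives the second. □

### 3.2 A GRAPHICAL CONDITION FOR INTRACTABILITY

**Theorem 1.** *Fix a pair $(\mathcal G,\mathbb Z)$ that has a trellis. With domains of size $d$, it is NP-hard to approximate the sharp upper bound of a two-world query within $10^{-3}d^{-4}$. This holds for data promised to be compatible and strictly positive.*

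*Proof.* Let $\varphi$ be a 3-CNF formula. By repeating clauses and adding unused variables, assume it has $d$ clauses and variables $2,\dots,d-1$. Form $\psi$ by adding the negations of the variables $0$ and $1$ to every clause. The query is
$$\theta=\mu\{f:f(\kappa_0)=f(\kappa_1)=1\}.$$
It is a two-world query, since an intervention on $pa(W_{\ell+1})$ reveals any chosen cell of $W_{\ell+1}$.

Let $\mu_0$ be the law of $f_{\beta,\pi}$ for the following random certificate. Draw $(\beta_0,\beta_1)$ uniformly from $\{(0,1),(1,0)\}$, and draw the other bits independently and uniformly. Given $\beta$, draw each $\pi(c)$ independently and uniformly from the variables that make $c$ true. There are between one and four of these.

By Lemma 3, the distribution of an arm involves only one value $\pi(c)$, the bits $\beta_0,\beta_1$, and at most four other bits. So the data $P^0$ of $\mu_0$ are computable in polynomial time. They are also unchanged if $\beta_2,\dots,\beta_{d-1}$ are only four-wise independent, or if the values $\pi(c)$ are coupled differently given $\beta$.

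Put $\eta=1/(128d^4)$ and $\delta=\eta/(4M)$. The input consists of the data of $(1-\delta)\mu_0+\delta\upsilon$, where $\upsilon$ is uniform on units. These data are compatible, and the free variables of each arm have a strictly positive distribution.

(Case: $\varphi$ unsatisfiable) By Lemma 2, no unit with $f(\kappa_0)=f(\kappa_1)=1$ is legal. In each arm, illegal outcomes have probability at most $\delta$. Hence $\theta\le M\delta=\eta/4$ in every model that fits.

(Case: $\varphi$ satisfiable) Let $\beta^*$ satisfy $\varphi$, and let $\pi^*(c)\ge2$ be a variable that makes $c$ true under $\beta^*$. Take a field of characteristic two with at least $d$ and at most $2d$ elements. Evaluate a uniformly random polynomial of degree at most three at $d-2$ distinct points, and apply a fixed nonzero $\mathbb F_2$-linear functional. The resulting bits are uniform and four-wise independent, and they all vanish with probability at least $(2d)^{-4}$.

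Add these bits to $\beta^*$ modulo two, and use the result as $\beta_2,\dots,\beta_{d-1}$. When it equals $\beta^*$, couple the values $\pi(c)$ so that $\pi=\pi^*$ with probability at least $1/4$. This model has data $P^0$. It gives mass at least $\eta$ to each of the two units with choices $\pi^*$ and assignments $(0,1,\beta^*)$ and $(1,0,\beta^*)$. The move in Lemma 3 yields a model with data $P^0$ and $\theta\ge\eta$. Mixing with $\upsilon$ gives a model that fits the input and has $\theta\ge3\eta/4$.

An error below $\eta/4$ distinguishes the two cases, and $10^{-3}d^{-4}<\eta/4$. □

## 4 A COMPLETE ALGORITHM FOR SHARP BOUNDS

We now show that trellises are the only obstruction. The algorithm GBOUND (Alg. 1) reveals a unit one world at a time. After each world, the arms whose outcomes remain open split into blocks that share no unrevealed cell. The central fact is that, without a trellis, all arms in a block set one further variable to one common value. The recursion therefore has depth at most $k$.

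A *state* is a node $(\mathcal A,\sigma,\mathbf I,\mathbf r)$ of the recursion tree. Here $\mathcal A$ is a nonempty set of arms, $\sigma$ assigns values to the *revealed* cells, $\mathbf I\subseteq\mathbf V$, and $\mathbf r\in\mathfrak X_{\mathbf V}$ is a reference world. Let
$$C(\mathbf I)=\{V:\mathbf I\subseteq pa(V)\}.$$
We will maintain three invariants.

- **(I1)** Every $(\mathbf Z,\mathbf z)\in\mathcal A$ has $\mathbf I\subseteq\mathbf Z$ and $\mathbf z_{\mathbf I}=\mathbf r_{\mathbf I}$.
- **(I2)** $\sigma(V,\mathbf r_{pa(V)})=r_V$ for every $V\in C(\mathbf I)$.
- **(I3)** In every arm of $\mathcal A$, and for every unit extending $\sigma$, each free $V\notin C(\mathbf I)$ reads a revealed cell and takes the value $r_V$.

For an arm $\alpha=(\mathbf Z,\mathbf z)\in\mathcal A$, we use the following terms.

- A variable $A\in\mathbf Z$ is *displaced* if $z_A\ne r_A$.
- A free variable is *disturbed* if it lies in $C(\mathbf I)$ and has a displaced parent.
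- The arm is *settled* if no variable is disturbed.
- A *pivot* of an unsettled arm is a displaced variable that is a parent of every disturbed variable.

An arm *can read* a cell if it reads that cell for some unit extending $\sigma$. Two unsettled arms are *linked* if both can read the same unrevealed cell. The *blocks* of a state are the connected components of this relation.

---

**Algorithm 1** GBOUND: sharp bounds from arbitrary experiments

**function** GBOUND($\mathcal G,\mathbb Z$, data, query)

1. If there is a trellis, **throw** FAIL.
2. For each attainable tuple $(\mathbf v^1,\dots,\mathbf v^q,\mathbf r)$ of outcomes of $\gamma_1,\dots,\gamma_q$ and the empty intervention, let $\sigma$ record the cells read and their values. Call EXPAND on the *initial state* (all arms of the design, $\sigma,\emptyset,\mathbf r$).
3. **Return** the minimum and maximum of the linear program (2)–(5).

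**function** EXPAND($\mathcal A,\sigma,\mathbf I,\mathbf r$): for each block $\mathcal B$,

4. Choose a common pivot $A$ of $\mathcal B$, with common value $a$. Put $\mathbf I'=\mathbf I\cup\{A\}$.
5. Let $\rho$ be the arm that leaves $C(\mathbf I')$ free, sets $A=a$, and holds every other variable at its value in $\mathbf r$.
6. For each outcome $\mathbf r'$ of $\rho$ under some unit extending $\sigma$, add the cells read and their values to $\sigma$, obtaining $\sigma'$. Call EXPAND on the *successor* $(\mathcal B,\sigma',\mathbf I',\mathbf r')$.

---

Lemma 4 below shows that a settled arm $(\mathbf Z,\mathbf z)$ has the outcome $(\mathbf z,\mathbf r_{\mathbf V\setminus\mathbf Z})$. The linear program has one variable $\xi_s\ge0$ for each state $s$. Its constraints are
$$\sum_{s\text{ initial}}\xi_s=1, \tag{2}$$
$$\sum_{s'\text{ successor of }s\text{ for }\mathcal B}\xi_{s'}=\xi_s\qquad\text{for each state }s\text{ and each of its blocks }\mathcal B, \tag{3}$$
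$$\sum_{s:\ \alpha\text{ is settled at }s\text{ with outcome }\mathbf v}\xi_s=P_\alpha(\mathbf v)\qquad\text{for each arm }\alpha\text{ of the design and each }\mathbf v. \tag{4}$$
Its objective is
$$\sum_{s\text{ initial}:\ (\mathbf v^1,\dots,\mathbf v^q)\in E}\xi_s. \tag{5}$$

For illustration, take three ten-level treatments without parents, a binary child $Y$ of all three, and the three pairwise trials. There is no trellis. For the joint effect there are at most $4000$ initial states and $300$ arms. Every block has at most two successors, and the depth is at most two. So the program has fewer than $10^7$ variables, against more than $2^{1000}$ units.

In Lemmas 4–6, assume that there is no trellis and that the state satisfies (I1)–(I3).

**Lemma 4.** *In every arm of $\mathcal A$, and for every unit extending $\sigma$, each free undisturbed variable $V$ reads a revealed cell and takes the value $r_V$.*

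*Proof.* Use induction in topological order. By (I3), we may assume $V\in C(\mathbf I)$. Then no parent of $V$ is displaced. No free parent is disturbed either, since by (F1) its displaced parent would also be a parent of $V$. Thus all parents take their reference values, and (I2) applies. □

**Lemma 5.** *The arms of a block have a common pivot, and they all set it to the same value.*

*Proof.* Every unsettled arm has a pivot. Indeed, by (F2) we can choose a disturbed $W$ whose set $pa(W)\cap\mathbf Z$ is smallest, and any displaced parent of $W$ will do.

Suppose $\alpha$ and $\alpha'$ are linked by the cell $(W,\mathbf p)$. Let $A$ be a pivot of $\alpha$ and $B$ a pivot of $\alpha'$. By Lemma 4, $W$ is disturbed in both arms, so it is a child of both $A$ and $B$. We claim:

> (∗) If $A$ is not a pivot of $\alpha'$, then $\alpha'$ has a free variable $W'$ that is a child of $B$ but not of $A$. Moreover, either $\alpha'$ intervenes on $A$, or $W'=A$.

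We have $p_A\ne r_A$, and $A$ takes the value $p_A$ in $\alpha'$ for some unit extending $\sigma$. If $\alpha'$ intervenes on $A$, then $A$ is displaced there. Since it is not a pivot, some disturbed $W'$ is not its child, and this $W'$ is a child of $B$. If $A$ is free in $\alpha'$, it is disturbed by Lemma 4. It is then a child of $B$, and we take $W'=A$. This proves (∗).

Now grow a connected subset $\mathcal D$ of the block one arm at a time. Suppose $A$ is a common pivot of $\mathcal D$, and let $\alpha_0\notin\mathcal D$ be linked to an arm of $\mathcal D$. If $A$ is a pivot of $\alpha_0$, continue. Otherwise let $B\neq A$ be a pivot of $\alpha_0$. We show that $B$ is a pivot of every arm of $\mathcal D$.

If it is not, there is a path $\alpha_0,\alpha_1,\dots,\alpha_\ell$ of linked arms, with $\alpha_1,\dots,\alpha_\ell\in\mathcal D$, such that $B$ is a pivot of all of them but the last. Along this path:

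- every linking cell belongs to a child of both $A$ and $B$, which is free in both adjacent arms;
- every interior arm intervenes on both $A$ and $B$;
- by (∗), $\alpha_0$ has a free variable $W'$ that is a child of $B$ but not of $A$; this arm intervenes on $B$, and also on $A$ unless $W'=A$;
- by (∗) with the roles exchanged, $\alpha_\ell$ has a free variable $W''$ that is a child of $A$ but not of $B$; this arm intervenes on $A$, and also on $B$ unless $W''=B$.

By acyclicity, $W'=A$ and $W''=B$ cannot both hold. If $W'\ne A$, the path read from $\alpha_\ell$ to $\alpha_0$ gives a trellis for $(A,B)$. Otherwise, read from $\alpha_0$ to $\alpha_\ell$, it gives a trellis for $(B,A)$. Both are impossible, so $\mathcal D\cup\{\alpha_0\}$ has a common pivot.

Finally, linked arms give a common pivot the same value, namely its value in the linking cell. □

**Lemma 6.** *Every successor satisfies (I1)–(I3), and $|\mathbf I'|=|\mathbf I|+1$.*

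*Proof.* The pivot $A$ is displaced, so $A\notin\mathbf I$ by (I1). No member of $\mathbf I'$ lies in $C(\mathbf I')$. Hence $\mathbf r'_{\mathbf I}=\mathbf r_{\mathbf I}$ and $r'_A=a$, which gives (I1). Line 6 gives (I2).

Let $V\notin C(\mathbf I')$ be free in an arm of $\mathcal B$. Either $V\notin C(\mathbf I)$, or $V$ is not a child of the pivot $A$. In both cases $V$ is undisturbed. By Lemma 4, it reads a revealed cell and takes the value $r_V$. Since $V\ne A$, this equals $r'_V$, which gives (I3). □

**Theorem 2 (Soundness).** *Suppose there is no trellis. For any finite domains, any data and any $q$-world query, GBOUND builds a linear program with at most $2MN^{q+k+1}$ variables, in time polynomial in that bound and in $n$. The program is feasible exactly when the data are compatible. Its minimum and maximum are then the sharp bounds.*

*Proof.* (Size) Initial states satisfy the invariants, since $C(\emptyset)=\mathbf V$. By Lemmas 5 and 6, the recursion is well defined. A state at depth $j$ has $|\mathbf I|=j$, so $j\le k$ by (I1).

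There are at most $N^{q+1}$ initial states. An arm lies in at most one block of a state, and a block has at most $N$ successors. Thus each arm belongs to at most $N^{q+1+j}$ states at depth $j$. Summing over arms and depths gives the bound. The cells that an arm can read are found by testing at most $N$ candidate outcomes against $\sigma$.

(From models to solutions) Given a model that fits, put $\xi_s=\mu\{f:f\text{ extends }\sigma_s\}$. Every unit extends exactly one initial state. A unit extending a state extends exactly one successor for each block. This gives (2) and (3).

For a unit $f$ and an arm $\alpha$, the states that contain $\alpha$ and are extended by $f$ form one path. It ends where $\alpha$ is settled, with outcome $f[\alpha]$ by Lemma 4. This gives (4). The objective (5) is the value of the query.

(From solutions to models) Given a feasible $\xi$, select an initial state $s$ with probability $\xi_s$. For each selected $s$ and each of its blocks, select a successor $s'$ with probability $\xi_{s'}/\xi_s$. Every state $s$ is then selected with probability $\xi_s$.

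Working upward from the leaves, we construct for each selected $s$ a unit $f_s$ extending $\sigma_s$. It will give each arm of $s$ the outcome with which that arm is settled in the selected subtree.

Let $\mathcal B_1,\dots,\mathcal B_h$ be the blocks of $s$, and let $f_1,\dots,f_h$ be the units of their selected successors. All of them extend $\sigma_s$. Let $f_s$ agree with $\sigma_s$ on revealed cells, and with $f_i$ on every unrevealed cell that an arm of $\mathcal B_i$ can read. Complete it arbitrarily. No cell is assigned twice, because distinct blocks are not linked.

Under $f_i$, an arm of $\mathcal B_i$ reads only cells on which $f_s=f_i$. So it has the same outcome under $f_s$. The arms settled at $s$ have the required outcomes by Lemma 4. This completes the construction.

The unit attached to the selected initial state is random. Its law fits the data by (4), and gives the query the value (5). □

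For designs with bounded $k$, and for fixed $q$, the running time is polynomial even when the diagram and the design are part of the input.

**Theorem 3 (Completeness).** *Unless $\mathrm P=\mathrm{NP}$, the pair $(\mathcal G,\mathbb Z)$ is tractable if and only if it has no trellis. Thus GBOUND fails only on intractable pairs.*

*Proof.* Without a trellis, apply Theorem 2 and polynomial-time linear programming. With a trellis, apply Theorem 1. □

The same criterion decides the completeness of a natural way to derive bounds. The *$h$-world relaxation*, in the style of Sherali and Adams [1990], has a distribution $\nu_S$ on attainable tuples of outcomes for every set $S$ of at most $h$ arbitrary arms. These distributions must agree on common marginals and reproduce the data. For $h\ge q$, optimizing a $q$-world query over such families gives valid bounds.

We use one published result. For every $L$, there is an unsatisfiable 3-CNF formula with a distribution on assignments to each set of at most $L$ variables, such that these distributions agree on common marginals, and each is supported on assignments satisfying all clauses within its set [Grigoriev, 2001, Schoenebeck, 2008].

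**Corollary 1 (Parallel-world completeness).** *If there is no trellis, the $(q+k+2)$-world relaxation gives the sharp bounds of every $q$-world query. If there is a trellis, then for every $h\ge2$ the $h$-world relaxation fails to be sharp for some two-world query and some compatible data.*

*Proof.* Suppose there is no trellis. A state $s$ is specified by the outcomes of at most $q+k+1$ arms: the query arms, the empty intervention, and the arms $\rho$ on its path. Let $\xi_s$ be the probability of those outcomes under $\nu$. Attainability and agreement of marginals give (2) and (3), and (5) is the relaxed value of the query.

For (4), fix $\alpha$ and $\mathbf v$. Let $\zeta_s$ be the probability under $\nu$ that the outcomes specifying $s$ occur and that $\alpha$ has outcome $\mathbf v$. The $\zeta_s$ of the initial states sum to $P_\alpha(\mathbf v)$. If $\alpha$ is unsettled at $s$, then $\zeta_s$ is the sum of $\zeta_{s'}$ over the successors for its block. If $\alpha$ is settled at $s$, then $\zeta_s=\xi_s$ when the outcome is $\mathbf v$, and $\zeta_s=0$ otherwise. This proves (4), and Theorem 2 applies.

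Suppose there is a trellis. Take $\varphi$ from the cited result with $L=4h$, and take $\mu_0$, $P^0$ and $\theta$ from the proof of Theorem 1. By Lemma 2, the sharp upper bound on $\theta$ given $P^0$ is zero.

Let $S$ be a set of at most $h$ arms. By Lemma 3, it involves at most $h$ clauses and $4h$ variables of $\varphi$. Draw those variables from their local distribution. For each clause $c$ involved, let $\pi(c)$ be the least variable of $\varphi$ that makes it true. Let $\nu_S^{st}$ be the resulting law of the outcomes of $f_{\beta^{st},\pi}$ in $S$, and let $\mu_{0,S}$ be the law of the outcomes in $S$ under $\mu_0$. Put
$$\nu_S=\mu_{0,S}+\epsilon\,(\nu_S^{11}+\nu_S^{00}-\nu_S^{01}-\nu_S^{10}).$$

For $st\in\{01,10\}$, the local choices extend to a certificate of $\psi$ with positive mass under $\mu_0$. So all $\nu_S$ are nonnegative for small $\epsilon>0$. They are supported on attainable tuples and agree on common marginals. By Lemma 3 they reproduce $P^0$. Yet they give $\theta=\epsilon$. □

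## 5 JOINT EFFECTS FROM SEPARATE TRIALS

We return to Example 1. Throughout this section the data are compatible. The first result extends the bounds of Manski [1990] by inclusion–exclusion, in the spirit of Tian et al. [2006].

**Proposition 1.** *Let every variable of $\mathbf Y$ be a child of every variable of $\mathbf X$. Let $\mathbb Z$ be a family of subsets of $\mathbf X$ closed under intersection. Define $c_{\mathbf Z}$ by $\sum_{\mathbf Z'\in\mathbb Z,\ \mathbf Z'\supseteq\mathbf Z}c_{\mathbf Z'}=1$ for all $\mathbf Z\in\mathbb Z$, and put*
$$\lambda(\mathbf y)=\sum_{\mathbf Z\in\mathbb Z}c_{\mathbf Z}\,P_{\mathbf x_{\mathbf Z}}(\mathbf x,\mathbf y).$$
*The possible distributions $P_{\mathbf x}(\mathbf Y)$ are exactly those that dominate $\lambda$ pointwise.*

*Proof.* For a unit $f$, let $\mathbf v$ be its outcome under $do(\mathbf x)$, and let
$$\mathbf T=\{X\in\mathbf X:f(X,\mathbf v_{pa(X)})\ne x_X\}.$$
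An arm $(\mathbf Z,\mathbf z)$ of the design produces $\mathbf X=\mathbf x$ exactly when $\mathbf z=\mathbf x_{\mathbf Z}$ and $\mathbf T\subseteq\mathbf Z$. Its outcome is then $\mathbf v$.

Call $f$ *covered* if some experiment contains $\mathbf T$. In that case a smallest such experiment exists. So $\sum_{\mathbf Z\supseteq\mathbf T}c_{\mathbf Z}$ is the indicator that $f$ is covered, and
$$\lambda(\mathbf y)=\mu\{f\text{ covered},\ \mathbf v_{\mathbf Y}=\mathbf y\}\le P_{\mathbf x}(\mathbf y).$$
If $f$ is not covered, no arm of the design reads a cell of a variable of $\mathbf Y$ at which $\mathbf X=\mathbf x$. We may reset these cells to give any value of $\mathbf Y$ without changing the data. The remaining mass can therefore be distributed arbitrarily. □

For $K$ separate trials and an observational study, this gives
$$\lambda(\mathbf y)=\sum_{i=1}^KP_{x_i}(\mathbf x,\mathbf y)-(K-1)P(\mathbf x,\mathbf y). \tag{6}$$

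Without the observational study, the last term of (6) must itself be bounded. Let $X_1,\dots,X_K$, with $K\ge2$, be binary treatments without parents. Let every variable of $\mathbf Y=\mathbf V\setminus\mathbf X$ be a child of all of them. For $\mathbf u\in\{0,1\}^K$, put
$$a_i(\mathbf u,\mathbf y)=P_{u_i}(\mathbf u,\mathbf y),\qquad b(\mathbf u,\mathbf y)=\min_i a_i(\mathbf u,\mathbf y).$$
An event in the second argument denotes summation over that event. Omitting the argument denotes summation over all $\mathbf y$.

Let $\mathbf u^{(i)}$ be $\mathbf u$ with coordinate $i$ flipped, and let $|\mathbf u-\mathbf x|$ be the Hamming distance. The natural distribution $p$ of the treatments satisfies
$$p(\mathbf u)+p(\mathbf u^{(i)})=a_i(\mathbf u)\quad\text{for all }\mathbf u,i. \tag{7}$$
Hence $\Delta(\mathbf u)=p(\mathbf x)-(-1)^{|\mathbf u-\mathbf x|}p(\mathbf u)$ is known from the data. It is the alternating sum of (7) along any path from $\mathbf x$ to $\mathbf u$. Define
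$$\tau=\min\Big\{\min_{|\mathbf u-\mathbf x|\text{ odd}}\Delta(\mathbf u),\ \min_{|\mathbf u-\mathbf x|\text{ even}}\big(\Delta(\mathbf u)+b(\mathbf u)\big)\Big\}.$$

**Proposition 2.** *In this setting, let $\mathbb Z=\{\{X_1\},\dots,\{X_K\}\}$ and $\emptyset\ne F\subsetneq\mathfrak X_{\mathbf Y}$. The sharp bounds on $P_{\mathbf x}(\mathbf Y\in F)$ are $L(F)$ and $1-L(F^c)$, where*
$$L(F)=\sum_{i=1}^K a_i(\mathbf x,F)-(K-1)\min\{b(\mathbf x,F),\tau\}.$$

*Proof.* We first show that $g(\mathbf u,\mathbf y)$ is the observational distribution of a model that fits exactly when $0\le g\le b$ and its marginal $p$ satisfies (7). The upper inequality is necessary because a unit with natural outcome $(\mathbf u,\mathbf y)$ has the same outcome under each $do(u_i)$.

For sufficiency, draw the natural treatments from $p$. For each $\mathbf u$, draw the response of $\mathbf Y$ to $do(\mathbf u)$ as follows. If the natural treatments are $\mathbf u$, draw it in proportion to $g(\mathbf u,\cdot)$. If they are $\mathbf u^{(i)}$, draw it in proportion to $a_i(\mathbf u,\cdot)-g(\mathbf u,\cdot)$, which has mass $p(\mathbf u^{(i)})$ by (7). Otherwise choose it arbitrarily. Distinct $\mathbf u$ use disjoint cells, so this defines a model. It has observational distribution $g$ and reproduces every $a_i$.

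By Proposition 1 and (6), it remains to maximize $g(\mathbf x,F)$. The solutions of (7) are
$$p(\mathbf u)=(-1)^{|\mathbf u-\mathbf x|}\big(p(\mathbf x)-\Delta(\mathbf u)\big).$$
The conditions $0\le p(\mathbf u)\le b(\mathbf u)$ confine $p(\mathbf x)$ to an interval with right endpoint $\tau$. The interval is nonempty by compatibility. So the maximum is $\min\{b(\mathbf x,F),\tau\}$. Passing to $F^c$ gives the upper bound. □

One missing edge can rule out any efficiently computable formula, even for an ordinary causal effect.

**Proposition 3.** *Take $X_1\to W\to Y\leftarrow X_2$ with trials on $X_1$ and on $X_2$, with or without observational data. Deciding whether the sharp lower bound on $P_{x_1,x_2}(y)$ is below $1$ is NP-hard.*

*Proof.* Take $\varphi$, $\psi$ and the random certificate $(\beta,\pi)$ that defines $\mu_0$ in Theorem 1. The levels of $X_1$ are the clauses and two symbols $\circ,\star$. The variable $W$ has domain $[d]$, and $X_2,Y$ are binary. Consider units with natural treatments $(\circ,0)$ and responses
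$$W(c)=\pi(c),\quad W(\circ)=i,\quad W(\star)=i',\quad Y(j,0)=\beta_j,\quad Y(j,1)=\mathbf 1\{j=i\}.$$
Generate the data by letting $i=i'$ be the index in $\{0,1\}$ with $\beta_i=1$. These data are computable in polynomial time. The query is $P_{\star,1}(Y=1)$.

In any model that fits, every unit of positive mass has natural treatments $(\circ,0)$ and satisfies
$$W(\circ),W(\star)\in\{0,1\},\qquad Y(W(\circ),0)=Y(W(\star),0)=Y(W(\circ),1)=1.$$
If it has $Y(W(\star),1)=0$, then $W(\star)\ne W(\circ)$, and so $Y(0,0)=Y(1,0)=1$. The arms $do(X_1=c)$ then show that $j\mapsto Y(j,0)$ satisfies $\varphi$. Thus the lower bound is $1$ when $\varphi$ is unsatisfiable.

If $\varphi$ is satisfiable, take $\beta^*$ and $\pi^*$ as before. Remove equal small masses from the two units with choices $\pi^*$ and assignments $(1,0,\beta^*)$ and $(0,1,\beta^*)$. Give these masses to the two units with choices $\pi^*$, assignment $(1,1,\beta^*)$, and $(i,i')$ equal to $(0,1)$ and $(1,0)$.

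The clause arms have the same outcomes as before. Each remaining arm still shows $(W,Y)=(0,1)$ for one unit and $(1,1)$ for the other. So the data are unchanged. Both new units have $Y(W(\star),1)=0$. □

## 6 CONCLUSIONS

We characterized the diagrams and collections of experiments for which sharp bounds can be computed efficiently under arbitrary confounding. The only obstruction is the trellis, whose shortest instances are the Bell and instrumental scenarios. In its absence, a linear program of polynomial size gives the sharp bounds and tests the model, and reasoning about $q+k+2$ worlds at a time is complete.

Three questions remain open. First, the criterion classifies a diagram and a design over all queries. A particular effect can be easy despite a trellis, as Proposition 1 shows, and we have not classified individual effects. Second, when some confounding is excluded our bounds remain valid but need not be sharp. Third, we do not know whether the exponent in Theorem 2 must depend on $k$.

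## References

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1997.

N. Dalvi and D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. In *PODS*, 2007a.

N. Dalvi and D. Suciu. Management of probabilistic data: foundations and challenges. In *PODS*, 2007b.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

A. Jha and D. Suciu. Knowledge compilation meets database theory: compiling queries to decision diagrams. *Theory of Computing Systems*, 52, 2013.

C. Kang and J. Tian. Inequality constraints in causal models with hidden variables. In *UAI*, 2006.

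A. Kekić, S. H. Garrido Mejia, and B. Schölkopf. Learning joint interventional effects from single-variable interventions in additive models. arXiv:2506.04945, 2025.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *UAI*, 2022.

S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *UAI*, 2019. Technical Report R-46, revised 2022.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

T. Maringgele and J. Etesami. Optimal experiments for partial causal effect identification. arXiv:2605.06993, 2026.

R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50, 1991.

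M. C. Sachs, G. Jonzon, A. Sjölander, and E. E. Gabriel. A general method for deriving tight symbolic bounds on causal effects. *Journal of Computational and Graphical Statistics*, 32, 2023.

S. Saengkyongam and R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. In *UAI*, 2020.

G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

M. Shridharan and G. Iyengar. Scalable computation of causal bounds. *Journal of Machine Learning Research*, 24, 2023.

J. Tian, C. Kang, and J. Pearl. A characterization of interventional distributions in semi-Markovian causal models. In *AAAI*, 2006.

J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

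M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning*, 2024.

J. Zeitler and R. Silva. The causal marginal polytope for bounding treatment effects. arXiv:2202.13851, 2022.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.
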